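# A Short Stability Proof for the Gradient Tracking via Convexity in the Stepsize

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short proof of the stability theorem of Notarnicola, Bin, Marconi and Notarstefano for the Gradient Tracking algorithm. We assume a fixed directed network with primitive row- and column-stochastic weights, local costs with Lipschitz gradients and a strongly convex sum, a correctly initialized tracker, and a small stepsize. We obtain their Lyapunov inequality, for their Lyapunov function, and hence exponential stability and linear convergence. The key observation is that the Lyapunov increment is convex in the stepsize. Together with compactness, this reduces the theorem to a sign check at consensus states, which a telescoping sum settles.**

***Index Terms*— Gradient Tracking, Distributed Optimization, Lyapunov Stability, Directed Networks**

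## I. Introduction

A convergence proof for the Gradient Tracking must reconcile two mechanisms. Mixing reduces the disagreement among the agents but ignores the cost, while the gradient term reduces the cost but creates disagreement. The usual approach bounds the effect of each mechanism on the other, and then tunes constants until the bounds close. In this article, we show that this balancing can be avoided.

Specifically, we reprove the main result of [1], namely Theorem 4.3 there. It states that a certain quadratic function $\ell$ decreases along the correctly initialized algorithm for all small stepsizes, provided that the weights are primitive, the gradients are Lipschitz, and the global cost is strongly convex. The local costs need not be convex. Our argument has three steps.

1. At each state other than the optimal equilibrium, *some* stepsize makes $\ell$ decrease. Away from consensus, mixing alone does this. At consensus, the increment of $\ell$ is, to first order, that of a centralized gradient step.
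2. The increment is convex in the stepsize, so every smaller stepsize works too. Compactness then gives *one* stepsize that works at all states.
3. Interpolating between that stepsize and zero gives the inequality of [1].

The theorem is known, and our contribution is the proof. It expands the increment only at consensus states, so it needs no bounds on the cross terms of $\ell$, no Young's inequality, and no auxiliary constants. It also replaces the Jordan basis and the block computations of [1] with a direct formula for $\ell$ and a telescoping sum.

*Related Literature:* Gradient Tracking schemes were developed in [2]–[4], among others, and extended to row- and column-stochastic weights in [5], [6]. Linear convergence is proved in [3] by a small-gain argument. In [4]–[6], it is proved by deriving three coupled error inequalities and bounding the spectral radius of their coefficient matrix. The effective weight $\pi_R^\top\pi_C$ of the gradient is familiar from [5], [6], and the action of the gradient over many steps is studied in [7].

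The closest work is [1], which contains the shortest proof we know under the present assumptions. We keep its Lyapunov function and its coordinates, the latter due to [8]. That proof splits the increment into three terms, bounds them through average and disagreement components, and absorbs the cross terms by Young's inequality. A related algorithm is treated similarly in [9], and [10] gives a general singular perturbation framework for such slow–fast arguments. The recent analysis [11], for time-varying doubly stochastic weights, builds a norm by summing future disagreements and then combines two coupled recursions.

Our tools are classical. Summing along the unforced motion is the converse Lyapunov construction, also used in [11]. Replacing a gradient by homogeneous constraints comes from absolute stability theory, and is applied to distributed optimization in [12]. The compactness step is modeled on Dini's theorem and on the lemma of Finsler and Debreu [13], [14], in which positivity on the kernel of a semidefinite form yields positivity of a combination of two forms. We have not seen the Gradient Tracking analyzed by this route. The only substantial result we use without proof is the Perron–Frobenius theorem.

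*Organization:* Section II states the problem and the algorithm. Section III introduces the error system and the Lyapunov function. Section IV states and proves the main result.

## II. The Gradient Tracking Algorithm

### A. Problem and Assumptions

A network of $N$ agents seeks to solve

$$\min_{a\in\mathbb R^d} f(a),\qquad f:=\sum_{i=1}^N f_i, \tag{1}$$

where agent $i$ knows only $f_i:\mathbb R^d\to\mathbb R$. The agents communicate through nonnegative weight matrices $R,C\in\mathbb R^{N\times N}$.

*Assumption 2.1:* Each $\nabla f_i$ is $L$-Lipschitz.

*Assumption 2.2:* The sum $f$ is $\mu$-strongly convex, with $\mu>0$.

*Assumption 2.3:* $R$ is row stochastic, $C$ is column stochastic, and both are primitive (strongly connected and aperiodic).[^1]

Let $\mathbf 1\in\mathbb R^N$ be the all-ones vector. By the Perron–Frobenius theorem [15], $1$ is a simple eigenvalue of $R$ and of $C$, and all their other eigenvalues lie in the open unit disk. Moreover, there are positive vectors $\pi_R,\pi_C$, each with entries summing to one, such that $\pi_R^\top R=\pi_R^\top$ and $C^k\to\pi_C\mathbf 1^\top$. We set $\theta:=\pi_R^\top\pi_C\in(0,1]$.

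We write points of $\mathbb R^d$ as rows and stack the agents' variables into $N\times d$ matrices, with Frobenius norm $|\cdot|$ and inner product $\langle\cdot,\cdot\rangle$. The matrix $\nabla\mathbf F(x)$ has rows $\nabla f_i(x_i)$. The minimizer $x_\star$ of (1) satisfies $\mathbf 1^\top\nabla\mathbf F(\mathbf 1x_\star)=0$.

### B. The Algorithm and Its Convergence

With stepsize $\gamma>0$, the Gradient Tracking reads

$$x_{k+1}=Rx_k-\gamma s_k,\qquad s_{k+1}=Cs_k+\nabla\mathbf F(x_{k+1})-\nabla\mathbf F(x_k). \tag{2}$$

The following is [1, Theorem 2.3]. We derive it from the main result in Section IV-A.

*Theorem 2.4:* Under Assumptions 2.1–2.3, there exists $\gamma^\star>0$ such that, for every $\gamma\in(0,\gamma^\star)$, every solution of (2) with $s_0=\nabla\mathbf F(x_0)$ satisfies $x_k\to\mathbf 1x_\star$ and $s_k\to0$ exponentially.

## III. The Gradient Tracking as a Perturbed Linear System

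### A. Error Coordinates

As in [1], [8], the substitution $z_k:=\gamma(\nabla\mathbf F(x_k)-s_k)$ turns (2) into

$$x_{k+1}=Rx_k+z_k-\gamma\nabla\mathbf F(x_k),\qquad z_{k+1}=Cz_k-\gamma(C-I)\nabla\mathbf F(x_k). \tag{3}$$

We allow any initial state with $\mathbf 1^\top z_0=0$. This condition is preserved by (3), and it holds when $s_0=\nabla\mathbf F(x_0)$. The error

$$\xi_k=(y_k,w_k):=\big(x_k-\mathbf 1x_\star,\ z_k-\gamma\nabla\mathbf F(\mathbf 1x_\star)\big)$$

thus lies in the space $X:=\{(y,w):\mathbf 1^\top w=0\}$. Define linear maps $A:X\to X$ and $B:\mathbb R^{N\times d}\to X$ by

$$A(y,w):=(Ry+w,\ Cw),\qquad Bu:=(u,\ (C-I)u), \tag{4}$$

and let $g(y):=\nabla\mathbf F(\mathbf 1x_\star+y)-\nabla\mathbf F(\mathbf 1x_\star)$. Then (3) becomes

$$\xi_{k+1}=A\xi_k-\gamma Bg(y_k), \tag{5}$$

where $A$, $B$ and $g$ do not depend on $\gamma$.

We call the points $(\mathbf 1a,0)$, $a\in\mathbb R^d$, *consensus states*. They are fixed by $A$. The squared distance of $\xi=(y,w)$ from the subspace of consensus states is

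$$q(\xi):=|y-\mathbf 1\bar y|^2+|w|^2,\qquad \bar y:=\tfrac1N\mathbf 1^\top y. \tag{6}$$

### B. The Lyapunov Function

On each column, $A$ is block triangular. Its diagonal blocks are $R$ and the restriction of $C$ to $\mathbf 1^\perp$, which retains all eigenvalues of $C$ except $1$. So, on each column, $A$ has the simple eigenvalue $1$, with eigenvector $(\mathbf 1,0)$, and its other eigenvalues lie in the open unit disk. Hence $A^k\xi$ converges exponentially to a consensus state $(\mathbf 1m(\xi),0)$, with $m$ linear. We can therefore define the quadratic form

$$\ell(\xi):=|m(\xi)|^2+\sum_{k=0}^\infty q(A^k\xi). \tag{7}$$

Directly from the definition,

$$\ell(A\xi)=\ell(\xi)-q(\xi),\qquad \ell(\mathbf 1a,0)=|a|^2. \tag{8}$$

The form $\ell$ is positive definite, because $\ell\ge q$ and $q$ vanishes only at consensus states.

### C. On the Equivalence With the Function of [1]

This subsection only serves to compare statements. For $d=1$, the state used in [1] is $(y,S^\top w)$, where the columns of $S$ are an orthonormal basis of $\mathbf 1^\perp$. In these coordinates, (5) is [1, Eq. (22)], and $q(\xi)=|S^\top y|^2+|S^\top w|^2$.

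The quadratic form $\ell'$ defined through [1, Eqs. (23), (24)] satisfies both identities in (8). The first one gives $\ell'(\xi)=\ell'(A^n\xi)+\sum_{k<n}q(A^k\xi)$. Letting $n\to\infty$ and using the second one, we find $\ell'=\ell$. For $d>1$, both forms are sums over the columns.

## IV. Stability Analysis

### A. Main Result

We need one fact about the pair $(A,B)$: in the long run, an input acts only through the sum of its rows. It plays the role of [1, Lemma 4.1], and we prove it in Section IV-C.

*Lemma 4.1:* Under Assumption 2.3, $m(Bu)=\theta\,\mathbf 1^\top u$ for all $u\in\mathbb R^{N\times d}$.

*Theorem 4.2:* Under Assumptions 2.1–2.3, there exist $\gamma^\star,c>0$ such that, for every $\gamma\in(0,\gamma^\star)$, every solution of (5) in $X$ satisfies

$$\ell(\xi_{k+1})-\ell(\xi_k)\le-\tfrac12\big(\gamma c\,|\xi_k|^2+q(\xi_k)\big)\qquad\text{for all }k\in\mathbb N. \tag{9}$$

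Before the proof, we record two consequences. First, since $|\xi_k|\ge|\bar y_k|$, inequality (9) implies inequality (26) of [1], which is the conclusion of Theorem 4.3 there.

Second, choose $p_-,p_+>0$ with $p_-|\xi|^2\le\ell(\xi)\le p_+|\xi|^2$. Then (9) gives $\ell(\xi_{k+1})\le(1-\gamma c/(2p_+))\,\ell(\xi_k)$, and so

$$|\xi_k|\le\sqrt{p_+/p_-}\;e^{-\gamma ck/(4p_+)}\,|\xi_0|.$$

Thus the optimal equilibrium of (3) is globally exponentially stable relative to the invariant set $\{\mathbf 1^\top z=0\}$. Since $s_k=g(y_k)-w_k/\gamma$, Theorem 2.4 follows as well.

### B. Proof of Theorem 4.2

To use compactness, we replace the graph of $g$ by a cone. Let $U$ be the set of pairs $(\xi,u)$, with $\xi=(y,w)\in X$ and $u\in\mathbb R^{N\times d}$, such that

$$|u|\le L|\xi|,\qquad \langle\bar y,\mathbf 1^\top u\rangle\ge\mu|\bar y|^2-L\,|\mathbf 1\bar y|\,|y-\mathbf 1\bar y|. \tag{10}$$

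This set is closed and invariant under scaling. It contains every pair $(\xi,g(y))$. Indeed, $g$ is $L$-Lipschitz with $g(0)=0$, and

$$\langle\bar y,\mathbf 1^\top g(y)\rangle=\langle\bar y,\nabla f(x_\star+\bar y)-\nabla f(x_\star)\rangle+\langle\mathbf 1\bar y,\,g(y)-g(\mathbf 1\bar y)\rangle,$$

where the first term on the right is at least $\mu|\bar y|^2$. It therefore suffices to bound, on $U$, the increment

$$\Delta_\gamma(\xi,u):=\ell(A\xi-\gamma Bu)-\ell(\xi).$$

Since $\ell$ is convex, $\Delta_\gamma$ is convex in $\gamma$, and $\Delta_0=-q$ by (8). Hence

$$\Delta_\gamma\le-\Big(1-\frac\gamma{\gamma_0}\Big)q+\frac\gamma{\gamma_0}\,\Delta_{\gamma_0}\qquad\text{whenever }0<\gamma\le\gamma_0. \tag{11}$$

*Step 1: Each $(\xi,u)\in U$ with $\xi\ne0$ has $\Delta_\gamma(\xi,u)<0$ for some $\gamma>0$.* If $q(\xi)>0$, this follows by continuity from $\Delta_0=-q$. Otherwise $\xi=(\mathbf 1a,0)$ with $a\neq0$. This state is fixed by $A$, and adding it to another state does not change $q$. So (7) and Lemma 4.1 give

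$$\Delta_\gamma(\xi,u)=|a-\gamma\theta\,\mathbf 1^\top u|^2-|a|^2+\gamma^2\sum_{k=0}^\infty q(A^kBu). \tag{12}$$

This vanishes at $\gamma=0$, with derivative $-2\theta\langle a,\mathbf 1^\top u\rangle$. By (10), the derivative is at most $-2\theta\mu|a|^2<0$.

*Step 2: One stepsize works on all of $U$.* The set $K:=\{(\xi,u)\in U:|\xi|=1\}$ is compact. The open sets $\{\Delta_\gamma<0\}$, $\gamma>0$, cover $K$ by Step 1, and they grow as $\gamma$ decreases by (11). So one of them, say $\{\Delta_{\gamma_0}<0\}$, contains $K$. Let $-\delta<0$ be the maximum of $\Delta_{\gamma_0}$ on $K$. Since $\Delta_{\gamma_0}$ is a quadratic form in $(\xi,u)$, and $\xi=0$ forces $u=0$, scaling gives

$$\Delta_{\gamma_0}(\xi,u)\le-\delta|\xi|^2\qquad\text{on }U. \tag{13}$$

*Step 3: Interpolation.* For $0<\gamma\le\gamma_0/2$, inequalities (11) and (13) give $\Delta_\gamma\le-\frac12q(\xi)-\gamma(\delta/\gamma_0)|\xi|^2$ on $U$. This is (9), with $\gamma^\star:=\gamma_0/2$ and $c:=2\delta/\gamma_0$. □

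### C. Proof of Lemma 4.1

Let $(y_k,w_k):=A^kBu$. By (4), we have $y_0=u$, $w_k=C^{k+1}u-C^ku$, and $\pi_R^\top y_{k+1}=\pi_R^\top y_k+\pi_R^\top w_k$. The increments telescope, so

$$\pi_R^\top y_k=\pi_R^\top C^ku .$$

As $k\to\infty$, the left side tends to $\pi_R^\top\mathbf 1\,m(Bu)=m(Bu)$, and the right side tends to $\pi_R^\top\pi_C\mathbf 1^\top u$. □

*Remark 4.3:* The proof is now complete. Like the statement in [1], Theorem 4.2 asserts only that $\gamma^\star$ and $c$ exist, but the proof in [1] also yields values. If values are wanted here, it suffices to verify (13) for one stepsize, by an estimate of the kind used in [1].

Take $p_+\ge1$, and put $\kappa:=p_+\|B\|L$ and $\nu:=\theta\mu/N$, so that $\nu\le L\le\kappa$. Write $\xi=(\mathbf 1\bar y,0)+\eta$, so that $|\eta|^2=q(\xi)$ and $|\xi|^2=N|\bar y|^2+|\eta|^2$. In the inner product defined by $\ell$, the computation (12) shows that $\langle(\mathbf 1\bar y,0),Bu\rangle_\ell=\theta\langle\bar y,\mathbf 1^\top u\rangle$. On $U$, we also have $|\langle A\eta,Bu\rangle_\ell|\le\kappa|\eta||\xi|$, because $\ell(A\eta)\le\ell(\eta)$. With (10), this gives

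$$\begin{aligned}\Delta_\gamma&\le-|\eta|^2-2\gamma\nu N|\bar y|^2+4\gamma\kappa|\eta||\xi|+\gamma^2\kappa^2|\xi|^2\\ &\le-\tfrac12|\eta|^2-2\gamma\nu N|\bar y|^2+9\gamma^2\kappa^2|\xi|^2 .\end{aligned}$$

For $\gamma_0:=\nu/(9\kappa^2)$ we have $2\gamma_0\nu\le\frac12$, so (13) holds with $\delta=\gamma_0\nu$. One may thus take $\gamma^\star=\nu/(18\kappa^2)$ and $c=2\nu$.

## V. Conclusions

For primitive weights, Lipschitz gradients and a strongly convex global cost, we reproved the small-stepsize Lyapunov inequality of [1] for the correctly initialized Gradient Tracking. The only point that needs a computation is the sign of the increment at consensus states. Convexity in the stepsize and compactness extend that sign to a uniform decrease on the whole error space.

## References

[1] I. Notarnicola, M. Bin, L. Marconi, and G. Notarstefano, "The gradient tracking is a distributed integral action," *IEEE Trans. Autom. Control*, vol. 68, no. 12, pp. 7911–7918, 2023.

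[2] P. Di Lorenzo and G. Scutari, "NEXT: In-network nonconvex optimization," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 2, no. 2, pp. 120–136, 2016.

[3] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, vol. 27, no. 4, pp. 2597–2633, 2017.

[4] G. Qu and N. Li, "Harnessing smoothness to accelerate distributed optimization," *IEEE Trans. Control Netw. Syst.*, vol. 5, no. 3, pp. 1245–1260, 2018.

[5] R. Xin and U. A. Khan, "A linear algorithm for optimization over directed graphs with geometric convergence," *IEEE Contr. Syst. Lett.*, vol. 2, no. 3, pp. 315–320, 2018.

[6] S. Pu, W. Shi, J. Xu, and A. Nedić, "Push-pull gradient methods for distributed optimization in networks," *IEEE Trans. Autom. Control*, vol. 66, no. 1, pp. 1–16, 2021.

[7] L. Liang, G. Luo, and K. Yuan, "On the linear speedup of the push-pull method for decentralized optimization over digraphs," arXiv:2506.18075, 2025.

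[8] M. Bin, I. Notarnicola, L. Marconi, and G. Notarstefano, "A system theoretical perspective to gradient-tracking algorithms for distributed quadratic optimization," in *IEEE Conf. Decision and Control*, 2019, pp. 2994–2999.

[9] M. Bin, I. Notarnicola, and T. Parisini, "Stability, linear convergence, and robustness of the Wang-Elia algorithm for distributed consensus optimization," arXiv:2204.10030, 2022.

[10] G. Carnevale, N. Mimmo, and G. Notarstefano, "A unifying system theory framework for distributed optimization and games," arXiv:2401.12623, 2024.

[11] S. A. Alghunaim, "Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis," arXiv:2608.16271, 2026.

[12] A. Sundararajan, B. Hu, and L. Lessard, "Robust convergence analysis of distributed optimization algorithms," in *Allerton Conf. Communication, Control, and Computing*, 2017, pp. 1206–1212.

[13] P. Finsler, "Über das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen," *Comment. Math. Helv.*, vol. 9, pp. 188–192, 1937.

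[14] G. Debreu, "Definite and semidefinite quadratic forms," *Econometrica*, vol. 20, no. 2, pp. 295–300, 1952.

[15] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge University Press, 2012.

[^1]: Aperiodicity holds, for instance, when the agents have self-loops. It is implicit in [1], where the block $J_2$ is asserted to be Schur, and it cannot be dropped. Take $N=2$, $d=1$, $f_i(a)=a^2/2$, and let $R=C$ swap the two agents. The differences between the agents in (3) then obey a linear recursion with characteristic polynomial $(\lambda+1)(\lambda+1+\gamma)-2\gamma$, which has a root below $-1$ for every $\gamma>0$.
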